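# A Randomized Algorithm for Kidney Exchange with Large Length Caps

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kidney Exchange Problem asks for vertex-disjoint cycles of length at most $l_c$ and altruistic chains of length at most $l_p$ that together provide at least $t$ transplants. Known algorithms parameterized by $t$ take time exponential in $t$, even when both caps exceed $t$. We ask how large the caps must be, relative to $t$, for the problem to become easy. When chains are forbidden ($l_p=0$) or their cap does not bind ($l_p\ge t$), we give a randomized algorithm with running time $2^{O(d)}n^{O(1)}$, where $d=\max(1,2t-l_c)$. Thus only the transplants beyond half of the cycle cap contribute to the exponent. Both thresholds are asymptotically sharp. For every fixed $\varepsilon>0$, the problem is NP-hard without chains when $l_c\ge 2t-t^\varepsilon$, and with uncapped cycles when $l_p\ge t-t^\varepsilon$.

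## 1 Introduction

A patient who needs a kidney may have a willing donor who is not a medical match. Kidney exchange programs pool such pairs and let them donate to one another, either around a cycle or along a chain started by an altruistic donor. Long exchanges are hard to organize, so programs cap their lengths.

The pool is described by a directed compatibility graph with a set $B$ of altruistic vertices. The *length* of a path or cycle is its number of edges. A *path-cycle packing* is a collection of vertex-disjoint paths and cycles. It is *feasible* if every path starts in $B$ and has length at most $l_p$, and every cycle has length at most $l_c$.

> **Kidney Exchange Problem (KEP)**
>
> **Input:** A loopless directed graph $G=(V,A)$, a set $B\subseteq V$ of vertices of in-degree zero, and nonnegative integers $l_p$, $l_c$ and $t$.
>
> **Output:** A feasible path-cycle packing of total length at least $t$, if one exists.

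Without caps, KEP is a matching problem. With a cycle cap of three, it is NP-hard. We study where the transition happens: *how large must the caps be, compared with the target $t$, before they stop making the problem hard?*

### 1.1 Related Work

Abraham, Blum and Sandholm [1] established the two extremes just mentioned. Xiao and Wang [18] solved KEP in $O^*(2^n)$ time. Maiti and Dey [12] proved that it is fixed-parameter tractable in $t$, and Hébert-Johnson et al. [11] obtained a randomized $O^*(4^t)$ algorithm. Tian and Xiao [16] used representative sets to obtain a deterministic $O^*(6.855^t)$ algorithm. Nederlof [14] has developed faster general machinery for representative sets, and Banik et al. [3] proved hardness results for structural parameters.

Our question arises from two features of [16]. First, caps of at least $t$ are handled there by an exponential-time search for one long path or cycle. Second, the remaining computation works with up to $2t$ vertices, because a minimal solution can consist of two cycles of length $t-1$. We show that, unless the chain cap binds, such pairs of cycles are exactly what places the threshold at $l_c\approx 2t$.

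We use two algebraic tools. Exact Cycle Sum [15] is solvable in randomized polynomial time through Exact Matching [13]. Benedek et al. [4] have already connected Exact Matching to international exchanges with uncapped cycles. Björklund, Husfeldt and Kaski [5], building on Vazirani and Yannakakis [17], showed how to control the parity of the number of cycles in a cycle cover. Neither tool by itself bounds the lengths of individual cycles once the total length exceeds the cap.

### 1.2 Our Contribution and Method

Let $d=\max(1,2t-l_c)$. Our main result is that **KEP with $l_p=0$ or $l_p\ge t$ can be solved in randomized $O^*(2^{O(d)})$ time** (Theorem 1). For these instances, the parameter $t$ is replaced by one that is $O(t)$ and can stay constant as $t$ grows. In particular, the running time is polynomial when $l_c\ge 2t-O(\log n)$, where the bounds above are exponential in $t$. The hidden constants are large, so we claim no improvement for small caps.

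We also show that neither $2t$ nor $t$ can be lowered by $t^\varepsilon$ without reaching NP-hardness (Theorem 2). This gives a complete classification for caps proportional to $t$ (Theorem 3).

For $l_c\ge 2t-2$, Theorem 1 follows quickly from Exact Cycle Sum. The main work lies below this value. There we may assume that no cycle packing has length between $t$ and $2t-d$, and we must find two disjoint cycles, each slightly shorter than $t$. Asking for an even number of cycles excludes a single overlong cycle. It does not exclude an overlong cycle accompanied by a short one.

Our main structural result overcomes this. The gap in the packing lengths implies that, after removing a constant number of subpaths of length $O(d)$, only $O(d)$ vertices of the solution lie on short cycles. We find these subpaths with representative sets. Although they must avoid about $2t$ other vertices, we prove that it suffices to avoid $O(d)$ of them. The remaining short cycles can then be sieved out.

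## 2 Preliminaries

Let $n=|V|$. The notation $O^*$ hides factors polynomial in the input size. Paths and cycles are directed and simple, and *disjoint* means vertex-disjoint. A *cycle packing* is a set of disjoint cycles of any lengths. We write $c(\cdot)$ for the length of a walk or packing, and $P[u,v]$ for the subpath of a path or cycle $P$ from $u$ to $v$.

A *randomized* decision algorithm never accepts a no-instance, and accepts a yes-instance with probability at least $1/2$.

Call a directed multigraph *2-balanced* if at every vertex the in-degree equals the out-degree and is at most two. When we add walks together, we count edges with multiplicity. The next lemma is a form of König's theorem.

**Lemma 1.** *The edges of a 2-balanced multigraph can be partitioned into two cycle packings.*

*Proof.* Add loops until all in-degrees and out-degrees equal two. Split each vertex into a tail copy and a head copy. The resulting bipartite multigraph is 2-regular, so it is the union of two perfect matchings. Each matching is a cycle cover. Now remove the added loops. ∎

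**Representative sets.** We use the following result from the $k$-Path algorithm of Fomin et al.

**Lemma 2 ([9]).** *Given vertices $u,v$ of a directed graph and integers $\ell,q$, one can compute in $O^*(2^{O(\ell+q)})$ time a family of $u$–$v$ paths of length $\ell$ with the following property. For every set $Z$ of at most $q$ vertices, if some $u$–$v$ path of length $\ell$ avoids $Z$, then some path in the family avoids $Z$.*

**Algebraic tools.**

**Lemma 3 ([13, 15]).** *Given a directed graph with some edges colored red and an integer $s$, one can decide in randomized polynomial time whether some cycle packing has exactly $s$ red edges.*

**Lemma 4 ([5]; see also [7, Theorem 1.1]).** *Let $M$ be a square matrix over a field of characteristic two. The sum of $\prod_i M_{i,\pi(i)}$ over all odd permutations $\pi$ can be computed with polynomially many field operations.*

Adding $\det M$ gives the corresponding sum over even permutations.

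## 3 An Algorithm for Large Caps

This section proves our main result.

**Theorem 1.** *KEP with $l_p=0$ or $l_p\ge t$ can be solved in randomized $O^*(2^{O(d)})$ time, where $d=\max(1,2t-l_c)$.*

If $t>n$, the answer is no. If $t<2000d$, the algorithm of [16] is already fast enough. We therefore assume that $2000d\le t\le n$. Note that $l_c\ge 2t-d\ge t$.

Section 3.1 reduces the problem to finding two cycles. Section 3.2 computes a small family of candidates for their subpaths. Section 3.3 analyzes how short cycles meet them, and Section 3.4 completes the algorithm.

### 3.1 Reduction to Twins

Each of the following conditions implies that the answer is yes.

- **(A)** $l_p\ge t$, and some packing of cycles and paths starting in $B$ has length exactly $t$.
- **(B)** Some cycle packing has length in $[t,l_c]$.

A *twin* is a pair of disjoint cycles whose lengths both lie strictly between $t-d$ and $t$.

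**Lemma 5.** *Conditions (A) and (B) can be tested in randomized polynomial time. If neither holds, then the instance is a yes-instance if and only if $G$ has a twin.*

*Proof.* Lemma 3 tests (B) directly. For (A), color all edges red and add an uncolored edge from every vertex of $V\setminus B$ to every vertex of $B$. Deleting the uncolored edges from a cycle packing leaves cycles and paths starting in $B$. Conversely, each such path of positive length can be closed by an uncolored edge. So Lemma 3 also tests (A).

A twin is a solution because $t\le l_c$ and $2(t-d)\ge t$. Conversely, suppose that (A) and (B) fail, and take a solution of minimum length $s$. If it had a path of positive length, minimality would give $s=t$, since we could otherwise delete the last edge of that path. This would imply (A).

Hence the solution is a cycle packing. As (B) fails, $s>l_c\ge 2t-d$, so there are at least two cycles. Deleting any one of them leaves length less than $t$. Therefore every cycle has length less than $t$ and greater than $s-t>t-d$. Any two of them already reach $t$, so there are exactly two. ∎

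In the rest of Section 3.1 and in Sections 3.2 and 3.3, we assume the *gap property*:

$$\text{no cycle packing of } G \text{ has length in } [t,\,2t-d].$$

We also let $(C_1,C_2)$ be an arbitrary twin, with lengths $a,b$ and vertex set $H$. The gap property gives $a+b>2t-d$.

For $u,v$ on the same cycle $C_i$, define

$$\delta(u,v)=c(C_i[u,v]),\qquad \|u,v\|=\min\{\delta(u,v),\delta(v,u)\}.$$

We say that $v$ is *within $r$* of $u$ if they lie on the same $C_i$ and $\|u,v\|\le r$.

**Lemma 6.** *Let $u,v$ lie on one cycle of the twin, and let $\lambda\ge d$. If some $u$–$v$ walk of length at most $\lambda$ avoids the other cycle, then $\|u,v\|\le\lambda+d$.*

*Proof.* We may assume that $u\ne v$ lie on $C_1$ and that the walk is a path $Q$. By Lemma 1, $Q+C_1[v,u]$ splits into two cycle packings disjoint from $C_2$. Neither has length in $[d,t-d]$, since adding $C_2$ would violate the gap property.

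If both have length less than $d$, then $\delta(v,u)<2d$. Otherwise $\lambda+\delta(v,u)>t-d$, and so $\delta(u,v)=a-\delta(v,u)<\lambda+d$. ∎

### 3.2 Representative Sets for Subpaths

A replacement for a subpath of the twin must avoid all other vertices of the twin. The next lemma shows that $O(d)$ of them guard the rest.

**Lemma 7.** *Let $X$ be a $u$–$v$ subpath of $C_1$ or $C_2$ of length $\ell$, where $1\le\ell\le60d$. Let $H'=H\setminus V(X)$. There is a set $Z\subseteq H'$ with $|Z|\le700d$ such that every $u$–$v$ path of length $\ell$ that meets $H'$ also meets $Z$.*

*Proof.* By symmetry, let $X$ lie on $C_2$. Let $P$ be a $u$–$v$ path of length $\ell$ that meets $H'$, and let $f$ and $g$ be its first and last vertices in $H'$.

If $f\in C_2$, Lemma 6 puts $f$ within $61d$ of $u$. If $g\in C_2$, it puts $g$ within $61d$ of $v$. Include in $Z$ the at most $246d$ vertices of $H'$ within $61d$ of $u$ or $v$. It remains to handle paths with $f,g\in C_1$.

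For such a path, $C_2[v,u]+P[u,f]+C_1[f,g]+P[g,v]$ is a cycle. Its length is between $b-\ell+\delta(f,g)$ and $b+\delta(f,g)$. The gap property therefore gives $\|f,g\|<61d$.

Let $P'$ be another such path, with corresponding vertices $f',g'$. We claim that $\|f,f'\|\le200d$. Suppose otherwise. Then $\|f,g'\|$ and $\|f',g\|$ both exceed $139d$. Let $D$ be the union of

$$P[u,f],\quad P[g,v],\quad P'[u,f'],\quad P'[g',v],$$

where $f,g,f',g'$ are treated as four distinct vertices even if $f=g$ or $f'=g'$. In $D$, the two pieces of $P$ are disjoint, and so are the two pieces of $P'$. Also, $D$ has at most $120d$ edges.

We show that $D$ has two disjoint paths from $\{u,g'\}$ to $\{f,v\}$, or two from $\{u,g\}$ to $\{f',v\}$. If not, Menger's theorem gives a vertex $z$ meeting every path of the first kind and a vertex $z'$ meeting every path of the second kind. In particular,

$$z\in P[u,f]\cap P'[g',v],\qquad z'\in P'[u,f']\cap P[g,v].$$

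Thus $z'$ lies on neither $P[u,f]$ nor $P'[g',v]$. The $u$–$v$ walk $P[u,z]+P'[z,v]$ then avoids $z'$, a contradiction.

By symmetry, assume that we have two disjoint paths of the first kind. Since $f,g,f',g'$ are sources or sinks of $D$, these paths meet $H'$ only in $f$ and $g'$. Together with $C_2[v,u]$ and $C_1[f,g']$, they form one cycle or two disjoint cycles. The total length is at least $b-60d+139d\ge t$ and at most $b+(a-139d)+120d\le2t-d$. This contradicts the gap property and proves the claim.

Hence there are at most $401d$ possible vertices $f\in C_1$. Add them to $Z$. ∎

Let $\mathcal R$ be the union of the families from Lemma 2 over all $u,v\in V$ and all $\ell$ with $30d\le\ell\le60d$, using $q=700d$. Its size and construction time are $O^*(2^{O(d)})$.

**Lemma 8.** *There is a twin whose vertices can be partitioned into subpaths of its cycles that all belong to $\mathcal R$.*

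*Proof.* Partition the vertices of each $C_i$ into subpaths with between $30d+1$ and $60d+1$ vertices. Process these subpaths one at a time.

The current subpath $X$ avoids the set $Z$ that Lemma 7 gives for the current twin. Hence some $X'\in\mathcal R$ with the same ends and length avoids $Z$, and therefore avoids the rest of the twin. Replacing $X$ by $X'$ gives a twin and leaves all other subpaths unchanged. ∎

### 3.3 Short Cycles Meeting a Twin

A cycle is *short* if its length is at most $d$. Many vertices of a twin can lie on short cycles. For example, take $d=5$ and two cycles of length $t-2$, and join one vertex of $C_2$ in both directions to every vertex of $C_1$. This graph has the gap property. We will show that removing a few small parts of the twin always eliminates such behavior.

Given *origins* $o_1\in C_1$ and $o_2\in C_2$, define the *time* of $v\in C_i$ as $\theta(v)=\delta(o_i,v)$. Both cycles have a vertex at each of the times $0,\dots,t-d$.

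Our first lemma says that cycles confined to separate time windows can be spliced into the twin, which limits their total length.

**Lemma 9.** *Fix any origins. Let $0\le p_1<q_1\le p_2<\dots\le p_m<q_m\le t-d$ be integers with $q_i-p_i\le300d$. Let $\mathcal Y_1,\dots,\mathcal Y_m$ be pairwise disjoint cycle packings, each of length at most $200d$. Suppose that every vertex of $\mathcal Y_i$ in $H$ has time strictly between $p_i$ and $q_i$. Then, after omitting at most one of these packings, their total length is less than $2d$.*

*Proof.* Fix $i$. Add to $\mathcal Y_i$ the subpaths of $C_1$ and $C_2$ from time $p_i$ to time $q_i$, and identify their four ends into one vertex. The result is 2-balanced. Apply Lemma 1 and undo the identification.

We obtain two *parts*. Each consists of a path from time $p_i$ to time $q_i$ and a cycle packing disjoint from that path. The two paths have different first vertices and different last vertices. Call $i$ *straight* if the path starting on $C_1$ ends on $C_1$, and *crossed* otherwise. The *gain* of a part is its length minus $q_i-p_i$. Each gain is at most $500d$, and the two gains sum to $c(\mathcal Y_i)$.

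Let $I$ be a set of indices containing an even number of crossed ones. Start at $o_1$ and move forward along the twin. On reaching time $p_i$ with $i\in I$, take the part that starts at the current vertex, including its cycles, and continue from the end of its path. We change cycles an even number of times, so we return to $o_1$. This produces a cycle packing whose length is $a$ plus the gains of the chosen parts.

Starting at $o_2$ produces a second cycle packing, which uses the complementary parts. If $L(I)$ is the larger of the two lengths, then

$$2L(I)\ge a+b+\sum_{i\in I}c(\mathcal Y_i).$$

Let $I$ be either the set of all straight indices, or the set of all crossed indices with the last one omitted if their number is odd. Build $I$ in increasing order, adding one index per step in the first case and two in the second. A step does not alter earlier choices, so it increases $L$ by at most $1000d\le t-d$.

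Since $L(\emptyset)<t$ and $L$ never lies in $[t,2t-d]$, we get $L(I)<t$. Hence $\sum_{i\in I}c(\mathcal Y_i)<2t-a-b<d$. Adding the bounds for the two choices of $I$ proves the lemma. ∎

A *visit* is a walk of length at most $2d$ that starts and ends on $C_2$, has no inner vertex on $C_2$, and meets $C_1$. For a visit $P$, let $P^-$ be its start, $P^+$ its end, and $x(P)$ its first vertex on $C_1$. By Lemma 6, all its vertices on $C_1$ are within $3d$ of $x(P)$. Two visits $P,Q$ are *far* if $\|x(P),x(Q)\|>10d$.

**Lemma 10.** *If $P$ and $Q$ are far visits, then*

$$\delta(P^+,Q^-)\le\delta(x(P),x(Q))+4d.$$

*Proof.* Let $x$ be the last vertex of $P$ on $C_1$. Shorten the final part of $P$ from $x$ to $P^+$, and the initial part of $Q$ from $Q^-$ to $x(Q)$, into paths. Their inner vertices lie outside $H$. A common inner vertex would give a walk of length at most $4d$ from $x(P)$ to $x(Q)$ avoiding $C_2$, contrary to Lemma 6.

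The two paths therefore form a cycle with $C_1[x(Q),x]$ and $C_2[P^+,Q^-]$. The value $\delta(x(Q),x)$ differs from $a-\delta(x(P),x(Q))$ by at most $3d$. So the cycle has length at most $4d+(t-7d)+t\le 2t-d$. By the gap property, its length is less than $t$. Thus

$$\delta(P^+,Q^-)<t-a+\delta(x(P),x(Q))+3d,$$

and $t-a<d$ finishes the proof. ∎

For $T\subseteq H$, let $G_T$ be obtained from $G$ by deleting every vertex within $10d$ of a vertex of $T$.

**Lemma 11.** *There are origins and a set $T\subseteq H$ containing them, with $|T|\le8$, such that the following holds. Let $Y,Y'$ be short cycles of $G_T$, possibly equal, that share a vertex and both meet the same $C_i$. Then the times of any two vertices of $Y\cup Y'$ in $H$ differ by less than $90d$.*

*Proof.* Since $T$ will contain the origins, all times in $G_T$ lie strictly between $10d$ and $t-10d$. Lemma 6 then gives the following fact.

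$(\ast)$ If a walk in $G_T$ of length at most $2d$ has both ends on one cycle of the twin and avoids the other cycle, then the times of its ends differ by at most $3d$.

The graph $Y\cup Y'$ is traversed by a closed walk of length at most $2d$. So $(\ast)$ proves the conclusion whenever $Y\cup Y'$ avoids $C_1$ or $C_2$. We distinguish two cases.

**Case (i): some visit $P$ has $\|P^-,P^+\|\le5d$.**

Set $o_1=x(P)$, $o_2=P^+$ and $T=\{o_1,o_2\}$. Every visit $Q$ in $G_T$ is far from $P$. Applying Lemma 10 in both orders gives

$$\theta(Q^-)\le\theta(x(Q))+4d,$$

$$b-\theta(Q^+)-5d\le\delta(Q^+,P^-)\le a-\theta(x(Q))+4d.$$

The second line implies $\theta(x(Q))\le\theta(Q^+)+10d$. Consequently, for every vertex $x$ of $Q$ on $C_1$,

$$\theta(Q^+)\ge\theta(Q^-)-14d,\qquad \theta(Q^-)-7d\le\theta(x)\le\theta(Q^+)+13d. \tag{1}$$

Suppose that $Y\cup Y'$ contains vertices $u,v\in C_2$ with $\theta(u)\ge\theta(v)+64d$. Let $R$ be a $u$–$v$ path in $Y\cup Y'$. By $(\ast)$ and (1), time drops by at most $14d$ from one $C_2$-vertex of $R$ to the next.

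For each $h\in\{\theta(v),\theta(v)+60d\}$, let $v_h$ be the first $C_2$-vertex of $R$ with time at most $h$. Let $u_h$ be the last $C_2$-vertex before $v_h$ with time at least $h+4d$. All $C_2$-vertices of $R[u_h,v_h]$ then have times in $(h-14d,h+18d)$. By (1), all its vertices in $H$ have times in the window

$$(h-21d,\ h+31d).$$

The multigraph $R[u_h,v_h]+C_2[v_h,u_h]$ is 2-balanced and has between $4d$ and $34d$ edges. By Lemma 1, it contains a cycle packing $\mathcal Y_h$ of length at least $2d$.

The two windows are disjoint. The two subpaths of $R$ are also disjoint, since otherwise one would contain an end of the other, whose time would lie in both windows. Hence the two packings are disjoint. After truncating the windows to $[0,t-d]$, this contradicts Lemma 9.

So the times of the $C_2$-vertices of $Y\cup Y'$ differ by less than $64d$. If there is such a vertex, then every $C_1$-vertex of $Y\cup Y'$ lies on a visit inside $Y\cup Y'$. By (1), all times then differ by less than $84d$.

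**Case (ii): every visit $P$ has $\|P^-,P^+\|>5d$.**

We choose $T$ so that no short cycle of $G_T$ meets both $C_1$ and $C_2$. This suffices, because $Y\cup Y'$ then avoids one of them.

Put $J(P)=C_2[P^+,P^-]$, a path of length greater than $5d$. If $P$ and $Q$ are far, then $J(P)$ and $J(Q)$ intersect. Indeed, otherwise

$$\delta(P^+,Q^-)+\delta(Q^+,P^-)=b+c(J(P))+c(J(Q))>a+9d,$$

whereas Lemma 10 bounds the left side by $a+8d$.

Call a visit $P$ *small* if $c(J(P))\le t/4$, and *large* otherwise. If a small visit exists, select one and call it $P_1$. For every small visit $Q$ far from $P_1$, the path $J(Q)$ meets $J(P_1)$. All these paths therefore lie in one subpath of $C_2$ of length at most $3t/4<b$.

If such a visit $Q$ exists, select one whose end $Q^+$ comes last on this subpath. Call it $P_2$, and set $o_2=P_2^+$. In all other cases choose $o_2$ arbitrarily. Every small visit $Q$ far from the selected visits now satisfies $o_2\in J(Q)$, since $J(Q)$ starts no later than $o_2$ and meets $J(P_2)$.

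Next, there are no five pairwise far large visits $Q_1,\dots,Q_5$ with $o_2\notin J(Q_i)$. Otherwise the paths $J(Q_i)$ are pairwise intersecting subpaths of the path $C_2-o_2$, so they share a vertex $z$. Number the visits in the cyclic order of the vertices $x(Q_i)$, with $Q_6=Q_1$. Splitting each distance at $z$ and applying Lemma 10 gives

$$\frac{5t}{4}<\sum_{i=1}^5c(J(Q_i))=\sum_{i=1}^5\delta(Q_i^+,Q_{i+1}^-)\le a+20d,$$

which is false. Select a maximal set of pairwise far large visits $Q$ with $o_2\notin J(Q)$. It has at most four members.

Let $T$ consist of $o_2$, an arbitrary origin $o_1$, and the vertices $x(P)$ of the at most six selected visits. Every visit $Q$ in $G_T$ is far from all selected visits, so $o_2\in J(Q)$. As $Q^+\ne o_2$, this means that $\theta(Q^+)>\theta(Q^-)$. By the assumption of this case, the difference exceeds $5d$.

A short cycle of $G_T$ meeting both $C_1$ and $C_2$ would consist of visits alternating with possibly trivial walks that avoid $C_1$. Each visit raises the time by more than $5d$. By $(\ast)$, each intervening walk lowers it by at most $3d$. Such a cycle cannot close. ∎

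We can now prove the structural result. The selection step in its proof is the greedy argument of the Vitali covering lemma.

**Lemma 12.** *For the set $T$ of Lemma 11, at most $700d$ vertices of $H$ lie on short cycles of $G_T$.*

*Proof.* We count these vertices on $C_1$. The same argument applies to $C_2$. Let $S_j$ be the set of those with time in $[100dj,100d(j+1))$. For each such vertex $u$, fix a short cycle $Y_u$ of $G_T$ through $u$.

Fix a nonempty $S_j$ and repeat the following until all its vertices are discarded.

1. Among the remaining vertices, choose $u,v$, possibly equal, such that $Y_u$ meets $Y_v$ and $r=\theta(v)-\theta(u)\ge0$ is maximum.
2. If $u=v$, record $Y_u$. Otherwise record the closed walk formed by $C_1[u,v]$ and a $v$–$u$ path in $Y_u\cup Y_v$.
3. Discard the vertices with time in $[\theta(u)-r,\theta(v)+r]$.

A round discards at most $3r+1$ vertices and records a closed walk of length between $r+1$ and $102d$. The recorded walks therefore have total length at least $|S_j|/3$.

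If $z$ survives a round, its time differs by more than $r$ from both $\theta(u)$ and $\theta(v)$. By maximality, $Y_z$ is disjoint from $Y_u\cup Y_v$. The paths $C_1[u,v]$ from different rounds are disjoint as well, since a later one has length at most $r$ and has both ends outside the discarded interval. Hence any sum of recorded walks is 2-balanced.

Add recorded walks until their total length first reaches $|S_j|/3$. As $|S_j|\le100d$, this total is at most $200d$. Lemma 1 yields a cycle packing $\mathcal Y_j$ with

$$|S_j|/6\le c(\mathcal Y_j)\le200d.$$

By Lemma 11, the vertices of $\mathcal Y_j$ in $H$ have times strictly between $\max(0,100d(j-1))$ and $\min(t-d,100d(j+2))$. If $|j-j'|\ge3$, the same lemma shows that $Y_u$ and $Y_{u'}$ are disjoint for all $u\in S_j$ and $u'\in S_{j'}$. Thus $\mathcal Y_j$ and $\mathcal Y_{j'}$ share no vertex, inside or outside $H$.

Apply Lemma 9 to the indices $j$ in one residue class modulo three. The omitted index accounts for at most $100d$ vertices, and the others together for at most $12d$. So $C_1$ has at most $336d$ of the vertices being counted, and $H$ has at most $672d$. ∎

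### 3.4 Finding an Even Number of Cycles

The last ingredient combines Lemma 4 with color coding [2] and the usual inclusion–exclusion sieve in characteristic two (see [6]).

**Lemma 13.** *Given a loopless directed graph, a vertex set $U$, and integers $s,k\le n$, one can decide in randomized $O^*((2e)^k)$ time whether there is a cycle packing of length $s$ that has an even number of cycles, has exactly $k$ vertices in $U$, and has no cycle contained in $U$.*

*Proof.* Build a graph $\widehat G$ by replacing each $u\in U$ with copies $(u,1),\dots,(u,k)$. An edge with both ends outside $U$ is kept. Any other edge $u\to v$ becomes

- $u\to(v,1)$, if only $v$ is in $U$;
- $(u,i)\to v$ for all $i$, if only $u$ is in $U$;
- $(u,i)\to(v,i+1)$ for all $i<k$, if both are in $U$.

For $k=0$, simply delete $U$. The copies induce an acyclic graph. The required packings therefore correspond to the cycle packings of $\widehat G$ that have length $s$, have an even number of cycles, and use exactly $k$ copies, no two of the same vertex.

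Color $U$ uniformly at random with $k$ colors, and give each copy the color of its original. For a set $S$ of colors, define a matrix $M_S$ indexed by the vertices outside $U$ and the copies with colors in $S$. Its diagonal entries are one. For an edge $i\to j$ of $\widehat G$, the entry is $w_{ij}yz$ if $j$ is a copy and $w_{ij}y$ otherwise, where $w_{ij},y,z$ are indeterminates. All other entries are zero.

Work in characteristic two. Let $F_S$ be the coefficient of $y^sz^k$ in the sum of the permutation products of $M_S$ over permutations of sign $(-1)^s$. A packing of length $s$ with $r$ cycles defines a permutation of sign $(-1)^{s-r}$. So $F_S$ has one distinct monomial for each packing that has length $s$, an even number of cycles, and exactly $k$ copies, all with colors in $S$.

In $F=\sum_SF_S$, a packing that uses $k'$ colors is counted $2^{k-k'}$ times. It survives exactly when its $k$ copies have distinct colors. Thus $F=0$ if no required packing exists. If one exists, then $F\ne0$ with probability at least $k!/k^k\ge e^{-k}$.

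By Lemma 4 and interpolation in $y$ and $z$, we can evaluate $F$ in $O^*(2^k)$ time over a sufficiently large field of polynomial size. Since $F$ has degree at most $n$, the Schwartz–Zippel lemma shows that a random evaluation detects $F\ne0$ with probability at least $1/2$. Repeating the experiment $O(e^k)$ times proves the lemma. ∎

**Proof of Theorem 1.** The algorithm has three parts.

**Part 1: Testing total lengths.** Test conditions (A) and (B), and accept if either test succeeds.

**Part 2: Fixing subpaths.** Compute $\mathcal R$, and enumerate all sets $\mathcal X$ of at most 16 pairwise disjoint paths from $\mathcal R$. For each $\mathcal X$, compute by breadth-first search the set $U$ of vertices on short cycles of $G-V(\mathcal X)$.

Obtain $G^{\mathcal X}$ from $G$ as follows: for each edge $u\to v$ of a path in $\mathcal X$, delete all other edges leaving $u$ or entering $v$. A cycle of $G^{\mathcal X}$ that meets a path of $\mathcal X$ then contains that entire path.

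**Part 3: Finding an even packing.** Apply Lemma 13 to $G^{\mathcal X}$ and $U$ for all $s$ with $t\le s\le\min(n,2t-2)$ and all $k$ with $0\le k\le700d$. Accept if any call succeeds, and reject if none does.

Suppose that Part 3 accepts. The packing it detects has no short cycle. Indeed, a cycle meeting $\mathcal X$ has length greater than $30d$, and a short cycle avoiding $\mathcal X$ is contained in $U$. The packing has at least two cycles, so each has length less than $2t-d\le l_c$. It is therefore a solution. This argument does not use the gap property, so the algorithm never accepts a no-instance.

Now consider a yes-instance. If (A) or (B) holds, Part 1 accepts with probability at least $1/2$. Otherwise the gap property holds and $G$ has a twin by Lemma 5. Take the twin and its partition from Lemma 8, and the set $T$ that Lemma 11 gives for this twin.

The $20d+1$ vertices within $10d$ of a member of $T$ meet at most two subpaths of the partition. Hence a set $\mathcal X$ of at most 16 of these subpaths covers all vertices deleted in $G_T$. For this $\mathcal X$, the twin lies in $G^{\mathcal X}$, and Lemma 12 shows that it has at most $700d$ vertices in $U$. Neither of its cycles is contained in $U$, because $t-d>700d$. So one call in Part 3 accepts with probability at least $1/2$.

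There are $O^*(2^{O(d)})$ choices of $\mathcal X$, and each takes $O^*(2^{O(d)})$ time. To output a packing, amplify the success probability and delete edges one at a time as long as the answer remains yes. With high probability, the remaining edges form a solution. ∎

## 4 Hardness Below the Thresholds

We now show that both conditions on the caps are asymptotically sharp.

**Theorem 2.** *For every fixed $\varepsilon>0$, KEP is NP-hard under each of the following restrictions:*

1. *$B=\emptyset$ and $l_c\ge2t-t^\varepsilon$;*
2. *$|B|=1$, $l_p\ge t-t^\varepsilon$ and $l_c\ge n$.*

*Proof.* Both reductions pad the directed Two Disjoint Paths problem, which is NP-hard [10]. Its input is a directed graph $D$ with $m\ge4$ vertices and distinct terminals $u_1,v_1,u_2,v_2$. It asks for disjoint paths from $u_1$ to $v_1$ and from $u_2$ to $v_2$.

We give constructions for general $t,l_p,l_c$, of size polynomial in $m$ and $t$. It suffices to construct an instance with some target $t_0\le t-2$. Isolated cycles of lengths two and three, with total length $t-t_0$, then raise the target to $t$.

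**Construction 1: $4m\le l_c\le2t-4m$.** Put $M=\lceil l_c/2\rceil$ and $t_0=M+m+1$. For $i=1,2$, add to $D$ a $v_i$–$u_i$ path with $M$ new inner vertices. There are no altruists.

The two requested paths give disjoint cycles, each of length at most $M+m\le l_c$, with total length greater than $2M\ge t_0$. Conversely, a feasible packing of length at least $t_0$ uses both added paths. They lie on different cycles, since a cycle containing both has length greater than $2M\ge l_c$. These two cycles contain the requested paths.

**Construction 2: $4m\le l_p\le t-4m$ and $l_c\ge4m$.** Put $t_0=l_p+m+1$. Add one altruist whose only edge enters $u_1$. Attach a path of $l_p-m$ new vertices leaving $v_1$, called the tail. Also add a $v_2$–$u_2$ path with $2m+1$ new inner vertices.

The two requested paths give a chain of length at most $l_p$ and a disjoint cycle of length at most $3m+1\le l_c$, with total length at least $t_0$. Conversely, in any solution the cycles have total length greater than $m$, so one of them uses the added $v_2$–$u_2$ path. Since $t_0>3m+1$, the chain must enter the tail. The chain and that cycle contain the requested paths.

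Finally, take $t=(4m)^{\lceil1/\varepsilon\rceil+1}$, so that $4m\le t^\varepsilon$. Use Construction 1 with $l_c=2t-4m$, and Construction 2 with $l_p=t-4m$ and $l_c=n$. ∎

**Theorem 3.** *Fix rational numbers $\alpha,\beta\ge0$, not both zero, and restrict KEP to $l_p=\lfloor\alpha t\rfloor$ and $l_c=\lfloor\beta t\rfloor$. The problem is solvable in randomized polynomial time if $\beta\ge2$ and $\alpha\notin(0,1)$. Otherwise it is NP-hard.*

*Proof.* The first statement is Theorem 1 with $d=1$.

If $0<\beta<2$, use Construction 1. If $\beta\ge2$ and $0<\alpha<1$, use Construction 2. In both cases, taking $t$ to be a sufficiently large constant multiple of $m$ satisfies the required inequalities.

If $\beta=0$ and $\alpha>0$, reduce from directed Hamiltonian Path on $m$ vertices. Set $t=\max(m,\lceil m/\alpha\rceil)$. Add one altruist with edges to all $m$ vertices, and add $t-m$ isolated edges, each leaving a new altruist. The target is reached exactly when the original graph has a Hamiltonian path. ∎

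## 5 Conclusion and Discussion

We have classified KEP for all caps proportional to the target. A positive chain cap must reach $t$, and the cycle cap must reach $2t$, for NP-hardness to give way to a randomized polynomial-time algorithm. When $l_p=0$ or $l_p\ge t$, the cost of lowering the cycle cap below $2t$ is at most single-exponential in the shortfall.

We made no attempt to optimize the constant in the exponent or the degree of the polynomial factor. It would be interesting to know whether these instances can be solved in $O^*(2^{d})$ time. Such a bound would interpolate between $O^*(4^t)$ and polynomial time.

Another question is whether randomness is needed. Du [8] has announced a deterministic polynomial-time algorithm for bipartite Exact Matching. It would derandomize tests (A) and (B), which alone decide the instances of Theorem 1 with $l_c\ge2t-2$ and large $t$. For smaller cycle caps, our approach would also need a deterministic version of Lemma 13.

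## References

[1] D. J. Abraham, A. Blum and T. Sandholm. Clearing algorithms for barter exchange markets: Enabling nationwide kidney exchanges. *EC*, 2007.

[2] N. Alon, R. Yuster and U. Zwick. Color-coding. *Journal of the ACM*, 42(4), 1995.

[3] A. Banik, S. Bhore, P. Dey and A. Sahu. Kidney exchange: Faster parameterized algorithms and tighter lower bounds. arXiv:2512.24037.

[4] M. Benedek, P. Biró, G. Csáji, M. Johnson, D. Paulusma and X. Ye. Computing balanced solutions for large international kidney exchange schemes when cycle length is unbounded. arXiv:2312.16653.

[5] A. Björklund, T. Husfeldt and P. Kaski. The shortest even cycle problem is tractable. *STOC*, 2022.

[6] A. Björklund, T. Husfeldt, P. Kaski and M. Koivisto. Narrow sieves for parameterized paths and packings. *Journal of Computer and System Sciences*, 87, 2017.

[7] B. Chen, B. Cui, H. Li, X. Miao and H. Wang. Fast odd-permutation sums in characteristic two and shortest even directed cycles. arXiv:2609.12021.

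[8] Y. Du. Bipartite exact matching in P. arXiv:2604.01571.

[9] F. V. Fomin, D. Lokshtanov, F. Panolan and S. Saurabh. Efficient computation of representative families with applications in parameterized and exact algorithms. *Journal of the ACM*, 63(4), 2016.

[10] S. Fortune, J. Hopcroft and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10(2), 1980.

[11] Ú. Hébert-Johnson, D. Lokshtanov, C. Sonar and V. Surianarayanan. Parameterized complexity of kidney exchange revisited. *IJCAI*, 2024.

[12] A. Maiti and P. Dey. Parameterized algorithms for kidney exchange. *IJCAI*, 2022.

[13] K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7(1), 1987.

[14] J. Nederlof. Weighted $k$-Path and other problems in almost $O^*(2^k)$ deterministic time via dynamic representative sets. arXiv:2512.08583.

[15] C. H. Papadimitriou and M. Yannakakis. The complexity of restricted spanning tree problems. *Journal of the ACM*, 29(2), 1982.

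[16] K. Tian and M. Xiao. A faster deterministic algorithm for kidney exchange via representative set. arXiv:2603.18471.

[17] V. V. Vazirani and M. Yannakakis. Pfaffian orientations, 0-1 permanents, and even cycles in directed graphs. *Discrete Applied Mathematics*, 25, 1989.

[18] M. Xiao and X. Wang. Exact algorithms and complexity of kidney exchange. *IJCAI*, 2018.
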